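\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Lt{{\mathbb L_2}}
\def\wass{{\sf W}_2}
\def\sM{{\sf M}}
\def\pp{{\sf p}}
\def\eps{\varepsilon}
\def\beps{\bar\varepsilon}
\def\op{{\rm op}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{The Optimal Query Complexity of Second-Order\\ Score-Based Sampling in Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu and Yu showed that a diffusion sampler with access to the score and the Hessian reaches Wasserstein-2 accuracy $\eps$ in $\widetilde{\mathcal O}(d/\eps)$ iterations, for strongly log-concave data with Lipschitz Hessians. We determine the optimal cost with this kind of access. A sampler that repeats the local linearization step needs only $\mathcal O(\log^2(d/\eps))$ queries in expectation, at fixed condition number and polynomially small estimation errors. It requires no smoothness beyond a Lipschitz score. Conversely, every adaptive sampler needs $\Omega(\log^2d)$ queries, even to reach accuracy $d^{2/5}$, and even if both estimates have error at most $d^{-A}$ for an arbitrary constant $A$. The complexity at polynomial accuracy is therefore $\Theta(\log^2d)$.
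\end{abstract}

\section{Introduction}

\textit{Diffusion models} generate data by undoing a noising process with the help of a learned score~\cite{Song}. Each evaluation of the score is expensive, so the cost of a sampler is measured by the number of evaluations, or \emph{queries}, that it makes.

Convergence results fall into two groups. The first uses total variation or KL divergence and allows general targets. There, $\widetilde\Theta(\sqrt d)$ queries to accurate scores are necessary and sufficient~\cite{XP,Settle}. The second uses the Wasserstein distance, usually for a smooth and strongly log-concave target. In that setting Gao, Nguyen and Zhu~\cite{GNZ} obtained $\widetilde{\mathcal O}(d/\eps^2)$ queries. Yu and Yu~\cite[Theorem~6]{YY} used Hessian estimates and local linearization to reach
\[
\widetilde{\mathcal O}\big((\sqrt d\,L_{\max}^{3/2}+dL_F)/\eps\big),
\]
where $L_{\max}$ and $L_F$ are Lipschitz constants of the scores and the Hessians. Later bounds include $\widetilde{\mathcal O}(\sqrt d/\eps)$~\cite{AVD}, $\widetilde{\mathcal O}(\sqrt d/\eps^{2/3})$~\cite{ZPW} and, with exact scores, $\mathcal O(\sqrt d\log^{3.5}(\kappa d/\eps))$~\cite{Ell}, where $\kappa$ is the condition number. With exact first-order access to the target itself, $d^{o(1)}$ queries suffice at $\kappa=2$ and fixed total variation accuracy~\cite{OAI}, while polylogarithmically many do not~\cite{ZS}.

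This paper finds the exact order of the complexity when scores and Hessians are both available. The contributions are the following.
\begin{itemize}
\item Theorem~\ref{thm:upper} gives a sampler with error $\eps+\mathcal O(\eps_{sc})$, where $\eps_{sc}$ is the score error. At fixed $\kappa$ and with accurate estimates, its expected cost is $\mathcal O(\log^2(d/\eps))$. The proof rests on a bound for all time derivatives of the probability flow (Proposition~\ref{prop:reg}).
\item Theorem~\ref{thm:lower} shows that $\Omega(\log^2d)$ queries are necessary for arbitrary randomized adaptive samplers.
\end{itemize}

\noindent\textbf{More Related Work.}
Collocation was brought to sampling in~\cite{LSV} and to diffusion models in~\cite{GCS}; see also~\cite{Ell} and the polynomial predictor of~\cite{Settle}. Newton's method for Gauss collocation, extrapolated starting values and the stability argument in Appendix~\ref{app:upper} are classical~\cite{HW}. Alternating the flow with forward noising is the restart method of~\cite{Restart}.

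The closest precedent for Proposition~\ref{prop:reg} is~\cite{OAI}. From it we take the idea of bounding every matrix flattening of a derivative tensor, so that integration by parts loses only logarithms of $d$. Related tensor bounds appear in~\cite{Learn}. A sharp query bound also needs precise growth in the order of the derivative, which we obtain from a parabolic recursion.

For Gaussian targets, $\Theta(\log\kappa\log(\sqrt d/\eps))$ score queries are optimal among oblivious linear algorithms~\cite{Ell}, improving on~\cite{Liu}. A single exact score and Hessian query identifies a Gaussian, so our hard targets must be of another kind. Their analysis uses the planting method~\cite{ACO}. The exponent $2$ reflects the cost of approximating $1/x$ by exponential sums~\cite{BH}.

\medskip\noindent\textbf{Outline.}
Section~\ref{sec:setting} fixes the model, Section~\ref{sec:upper} presents the sampler, and Section~\ref{sec:lower} states the lower bound. Section~\ref{sec:disc} lists open questions. The proofs are in the appendices.

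\medskip\noindent\textbf{Notation.}
We write $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|X\|_\Lt=(\E\|X\|^2)^{1/2}$. The law of $X$ is $\mathcal L(X)$, and $\gamma$ is the standard Gaussian density. The letters $C,c$ denote positive absolute constants that may change from line to line.

\section{Background and Our Setting}\label{sec:setting}

\textbf{Framework.}\quad As in~\cite{YY}, the forward process is $dX_t=-\frac12X_t\,dt+dB_t$ with $X_0\sim p_0$, and $p_t$ is the density of $X_t$. Put
\[
U_t=\log(p_t/\gamma),\qquad v_t=\nabla U_t,\qquad H_t=\nabla^2U_t .
\]
Since $2\partial_tp_t={\rm div}(p_tv_t)$, the probability flow
\begin{equation}\label{eq:flow}
\dot x_t=-\tfrac12v_t(x_t)
\end{equation}
has marginals $p_t$ at all times if it has the correct marginal at one time.

\begin{assumption}\label{as:p0}
The density $p_0$ is $m_0$-strongly log-concave for some $m_0>0$, and $\nabla\log p_0$ is $L_0$-Lipschitz.
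\end{assumption}

Let $m=\min(1,m_0)$, $L=1+L_0$ and $\kappa=L/m$, and fix $\sM\ge\sqrt d+\|X_0\|_\Lt$. By~\cite{GNZ} (see~\cite[Lemmas 8 and 9]{YY}),
\begin{equation}\label{eq:GNZ}
(e^{-t}/m_0+1-e^{-t})^{-1}I_d\preccurlyeq-\nabla^2\log p_t\preccurlyeq\min\{L,(1-e^{-t})^{-1}\}I_d .
\end{equation}
Set $t_*=1+\log(1/m)$ and $\beta_+(t)=\min(1,e^{t_*-t})$. Let $\beta(t)=\min(L,1/t)$ for $t\le1$ and $\beta(t)=\beta_+(t)$ for $t\ge1$. Then \eqref{eq:GNZ} gives
\[
H_t\preccurlyeq\beta_+(t)I_d,\qquad\|H_t\|_\op\le\beta(t).
\]
The natural time scale is $\ell(t)=\min(t,1)$. The weakness of the nonlinearity on this scale is measured by
\[
j(t)=1-\log\big(\ell(t)\beta(t)\big)=
\begin{cases}1+\log\frac1{Lt},&t\le1/L,\\ 1,&1/L\le t\le t_*,\\ 1+t-t_*,&t\ge t_*.\end{cases}
\]
Each of $\ell,\beta,j$ varies by a factor of at most $2$ on $[t-\ell(t)/2,t]$.

\medskip\noindent\textbf{Score and Hessian Estimates.}\quad
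A query at $(t,x)$ returns an estimate $s_*(t,x)$ of $\nabla\log p_t(x)$ and an estimate $s_*^{(L)}(t,x)$ of $\frac12I_d+\nabla^2\log p_t(x)$. An iteration of~\cite{YY} makes one query. It also estimates $\frac12\Delta s-\partial_ts$, where $s=\nabla\log p_t$. By the Fokker--Planck equation this equals $-\frac12s-\nabla s\,(\frac12x+s)$, so it is determined by the other two quantities.

\section{Second-order Acceleration by Repeated Linearization}\label{sec:upper}

\subsection{Time Regularity of the Flow}

The step sizes are dictated by the following estimate.

\begin{proposition}\label{prop:reg}
Suppose that Assumption~\ref{as:p0} holds. Let $x_t\sim p_t$ solve \eqref{eq:flow}, and put $V(t)=v_t(x_t)$. For all $t>0$ and integers $K\ge1$, we have $\|V(t)\|_\Lt\le C\sM/\sqrt{\ell(t)}$ and
\[
\frac{\|V^{(K)}(t)\|_\Lt}{K!}\le\frac{\sM}{\sqrt{\ell(t)}}\left(\frac C{\ell(t)}\sqrt{1+\frac{K+\log d}{j(t)}}\right)^K .
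\]
Moreover, $H_t$ is $C\sqrt L/\ell(t)$-Lipschitz in the operator norm.
\end{proposition}

\subsection{The Sampler}

Fix $\eps\in(0,1/3]$, $\theta\in(0,1]$ and a bound $\eps_{sc}$ on the score error. Define
\[
\Lambda=\log\frac{\kappa\sM}\eps,\qquad K=\Big\lceil\frac{\theta\Lambda}8\Big\rceil,\qquad h(t)=c_\theta\,\ell(t)\sqrt{\frac{j(t)}\Lambda},\qquad\beps=\eps_{sc}+e^{-3\Lambda}.
\]
Here $c_\theta>0$ is small. If $\Lambda$ is below a large constant $\Lambda_\theta$, the sampler uses $\Lambda_\theta$ in its place.

A \emph{pass} integrates \eqref{eq:flow} backward from time $b$ to time $a$. Its grid is $t_0=b$, $t_{n+1}=\max\{a,t_n-h(t_n)\}$, and its state at time $t_n$ is $\vartheta_n$. The window $J_n=[t_{n+1},t_n]$ has length $h_n$. Let $s_1,\dots,s_K$ be its Gauss--Legendre nodes, with positive weights $\lambda_i$ summing to one. For an $\R^d$-valued polynomial $P$ of degree less than $K$, set
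\[
y_P(t)=\vartheta_n+\frac12\int_t^{t_n}P(s)\,ds,\qquad|P|_n^2=\sum_i\lambda_i\|P(s_i)\|^2=\frac1{h_n}\int_{J_n}\|P\|^2 .
\]
A \emph{sweep} from $P$ queries the $K$ points $(s_i,y_i)$, where $y_i=y_P(s_i)$. It forms
\[
\hat v_i=y_i+s_*(s_i,y_i),\qquad\hat H_i=\tfrac12I_d+s_*^{(L)}(s_i,y_i),
\]
and resets $\hat H_i$ to $0$ if $\|\hat H_i\|_\op>2\beta(s_i)$. The reset cannot increase $\|\hat H_i-H_{s_i}(y_i)\|_\op$. The sweep returns the polynomial $P^+$ of degree less than $K$ that solves the linearized equations
\begin{equation}\label{eq:sweep}
P^+(s_i)=\hat v_i+\hat H_i\big(y_{P^+}(s_i)-y_i\big),\qquad i=1,\dots,K.
\end{equation}
Starting from $P_{-1}=0$, window $n$ is processed as follows.

\medskip
\textbf{Step 1}~~Take $P_{n-1}$, extended to $J_n$, as the initial guess.

\textbf{Step 2}~~Repeat sweeps until $|P^+-P|_n\le\Lambda\beps$, or until the number of sweeps reaches
\[
R_n=\big\lceil10\Lambda/(j(t_n)-1+\log\Lambda)\big\rceil .
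\]

\textbf{Step 3}~~Make one closing sweep, call its result $P_n$, and set $\vartheta_{n+1}=y_{P_n}(t_{n+1})$.

\medskip
The full sampler chooses $I$ with $8\Lambda\le2^I<16\Lambda$ and draws its initial state from $\gamma$. For $i=I,\dots,1$, it makes a pass from $t_*+2^i$ to $t_*$ and then runs the forward process exactly for time $2^{i-1}$. A last pass from $t_*+1$ to $e^{-8\Lambda}$ gives the output $\vartheta^{\sf out}$.

\subsection{Wasserstein Convergence Analysis}

As in~\cite{YY}, errors are measured in $\Lt$ at the points that the sampler visits. Label each possible query by its pass, window, sweep and node, with a separate label for the closing sweep.

\begin{assumption}\label{as:err}
For each label, let $(t,Y)$ be the query and $\mathcal E$ the event that it is made. Then
\begin{align*}
\E\big[\|s_*(t,Y)-\nabla\log p_t(Y)\|^2\,\mathbf 1_{\mathcal E}\big]&\le\eps_{sc}^2,\\
\E\big[\|s_*^{(L)}(t,Y)-\tfrac12I_d-\nabla^2\log p_t(Y)\|_\op^2\,\mathbf 1_{\mathcal E}\big]&\le(\eps_{sc}^{(L)})^2 .
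\end{align*}
The value $\eps_{sc}^{(L)}=\infty$ is allowed.
\end{assumption}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:p0} and~\ref{as:err} hold. Then
\[
\wass\big(\mathcal L(\vartheta^{\sf out}),p_0\big)\le\eps+C\eps_{sc}/m ,
\]
and the number $N$ of queries is at most $C_\theta\Lambda^{5/2}\log(2\kappa\Lambda)$ on every run. If in addition
\begin{equation}\label{eq:small}
\max\{\kappa^2\eps_{sc},\,\eps_{sc}^{(L)}\}\le\Big(\frac\eps{\kappa\sM}\Big)^\theta,
\end{equation}
then
\[
\E N\le C_\theta\big(\Lambda^2+\Lambda^{3/2}\log\kappa\big).
\]
The constant $C_\theta$ depends only on $\theta$.
\end{theorem}

At fixed $\kappa$ and $\sM\le{\rm poly}(d)$, the last bound is $\mathcal O(\log^2(d/\eps))$. Besides the rate, there are three differences from~\cite[Theorem~6]{YY}.
\begin{itemize}
\item No regularity of the Hessian in space or time is assumed.
\item Every $m_0>0$ is allowed, whereas the constants in~\cite{YY} contain $1/(m-1/2)$.
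\item The Hessian error affects only the cost. In particular, the first two conclusions hold with score estimates alone.
\end{itemize}

\section{A Matching Lower Bound}\label{sec:lower}

Let $\mathcal I_{d,A}$ be the set of triples $(p_0,s_*,s_*^{(L)})$ with the following properties. The target satisfies Assumption~\ref{as:p0} with $m_0=3/4$ and $L_0=5/4$, and $\|X_0\|_\Lt\le2\sqrt d$. The estimates are measurable functions and, for all $t\ge0$ and $x\in\R^d$,
\[
\|s_*(t,x)-\nabla\log p_t(x)\|\le d^{-A},\qquad\|s_*^{(L)}(t,x)-\tfrac12I_d-\nabla^2\log p_t(x)\|_F\le d^{-A}.
\]
A sampler may now be any measurable randomized algorithm that chooses its queries adaptively. Computation between queries is unrestricted.

\begin{theorem}\label{thm:lower}
Let $A\ge1$ and $d\ge d_0(A)$. Suppose that a sampler makes at most $c\log^2d/A$ queries in expectation on every instance in $\mathcal I_{d,A}$. Then on some instance its output $\hat X$ satisfies
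\[
\wass(\mathcal L(\hat X),p_0)>d^{2/5}\qquad\text{and}\qquad{\rm TV}(\mathcal L(\hat X),p_0)\ge2/3 .
\]
\end{theorem}

\begin{corollary}
Fix $A\ge1$, and let $d$ be large. For every accuracy in $[Cd^{-A},d^{2/5}]$, the least worst-case expected number of queries that achieves this $\wass$ accuracy on $\mathcal I_{d,A}$ is $\Theta_A(\log^2d)$.
\end{corollary}

The upper half is Theorem~\ref{thm:upper} with $\kappa=3$, $\sM=3\sqrt d$, $\eps=d^{-A}$ and $\theta=1/2$. The lower half is Theorem~\ref{thm:lower}.

\section{Discussion}\label{sec:disc}

The two bounds match at fixed condition number and polynomial accuracy. We do not know the optimal dependence on $\kappa$, or on $\eps$ when it is superpolynomially small. The lower bound covers estimates of any polynomial precision, but not exact ones.

With scores alone, our results leave the exponent of $\log d$ between $2$ and $5/2$, so it remains open whether Hessians are needed for the optimal rate. Finally, we count queries only. Each sweep also solves a linear system in $Kd$ unknowns.

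\begin{thebibliography}{99}\small
\bibitem{ACO} D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS, 2008.
\bibitem{AVD} V. Arsenyan, E. Vardanyan, A. Dalalyan. Assessing the quality of denoising diffusion models in Wasserstein distance: noisy score and optimal bounds. 2025.
\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{Ell} C. Becker, T. Kargin, K. Hassibi, A. Ozdaglar, P. Parrilo. Elliptic sampling: optimal interpolant schedules for Gaussians and beyond. arXiv:2611.18542.
\bibitem{Bog} V. Bogachev. \emph{Gaussian Measures}. AMS, 1998.
\bibitem{BH} D. Braess, W. Hackbusch. Approximation of $1/x$ by exponential sums in $[1,\infty)$. IMA J. Numer. Anal., 2005.
\bibitem{Buch} A. Buchholz. Operator Khintchine inequality in non-commutative probability. Math. Ann., 2001.
\bibitem{Settle} F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
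\bibitem{GNZ} X. Gao, H. Nguyen, L. Zhu. Wasserstein convergence guarantees for a general class of score-based generative models. arXiv:2311.11003.
\bibitem{GCS} K. Gatmiry, S. Chen, A. Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708.
\bibitem{HW} E. Hairer, G. Wanner. \emph{Solving Ordinary Differential Equations II}. Springer, 1996.
\bibitem{Learn} Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425.
\bibitem{LSV} Y. T. Lee, Z. Song, S. Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. 2018.
\bibitem{Liu} J. Liu. Smoothed score queries and the complexity of sampling. arXiv:2605.27769.
\bibitem{OAI} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
\bibitem{Song} Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
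\bibitem{Restart} Y. Xu, M. Deng, X. Cheng, Y. Tian, Z. Liu, T. Jaakkola. Restart sampling for improving generative processes. NeurIPS, 2023.
\bibitem{XP} Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
\bibitem{YY} Y. Yu, L. Yu. Advancing Wasserstein convergence analysis of score-based models: insights from discretization and second-order acceleration. arXiv:2502.04849, February 2025 version.
\bibitem{ZPW} X. Zhang, C. Pang, X. Wang. Enhanced convergence guarantees of score-based generative models in $\mathcal W_2$-distance beyond log-concavity. arXiv:2610.40308.
\bibitem{ZS} H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We may assume $\Lambda\ge\Lambda_\theta$. Otherwise the sampler runs with a smaller $\eps$, and its worst-case cost is a constant depending on $\theta$. Note that $\kappa\sM\le e^\Lambda$ and $\log d\le2\Lambda$. All times lie in $[e^{-8\Lambda},18\Lambda]$ and satisfy $j\le17\Lambda$, so $h\le\ell/10$ when $c_\theta$ is small. We first analyze one pass.

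\begin{proposition}\label{prop:pass}
Consider a pass of the sampler from $b$ to $a$, and suppose that $e_0:=\wass(\mathcal L(\vartheta_0),p_b)\le\Lambda\beps$. Then the $\wass$ distance between its output and $p_a$ is at most
\[
\exp\Big(\frac34\int_a^b\beta_+\Big)\big(e_0+C(b-a)\beps\big).
\]
Under \eqref{eq:small}, each window after the first uses at most $C_\theta$ sweeps in expectation.
\end{proposition}

\begin{proof}
Couple $x_b\sim p_b$ optimally with $\vartheta_0$, let $x_t$ solve \eqref{eq:flow}, and put $e_n=\|\vartheta_n-x_{t_n}\|_\Lt$. Write $\beta_n=\beta(t_n)$ and $\varrho_n=(e^{1-j(t_n)}/\Lambda)^{1/2}$. Since $j\le e^{j-1}$,
\[
h_n\beta_n\le c_\theta\varrho_n,\qquad\varrho_n\le\Lambda^{-1/2},\qquad\varrho_n^{R_n}\le e^{-5\Lambda},\qquad R_n\le\Lambda .
\]
On $J_n$ we have $\|H_t\|_\op\le2\beta_n$, $\|\hat H_i\|_\op\le4\beta_n$ and $\|y_P-y_{P'}\|\le\frac{h_n}2|P-P'|_n$. By the contraction principle, \eqref{eq:sweep} has a unique solution. So do the exact collocation equations $P_n^*(s_i)=v_{s_i}(y_{P_n^*}(s_i))$.

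\medskip\noindent\textbf{Polynomial approximation.}
Let $\Pi_n$ be the Taylor polynomial of $V$ at $t_n$ of degree $K-1$. On $J_n\cup J_{n-1}$ (only $J_0$ if $n=0$), the functions $\ell$ and $j$ are within a factor $2$ of their values at $t_n$. The integral form of the remainder and Proposition~\ref{prop:reg} give, on this set,
\begin{equation}\label{eq:taylor}
\|V(t)-\Pi_n(t)\|_\Lt\le e^{5\Lambda}(Cc_\theta)^K\le\beps ,
\end{equation}
provided $Cc_\theta\le e^{-64/\theta}$.

\medskip\noindent\textbf{Exact collocation.}
Let $\tilde x(t)=x_{t_n}+\frac12\int_t^{t_n}\Pi_n$ and $\Delta^2=\sum_i\lambda_i\|v_{s_i}(\tilde x(s_i))-\Pi_n(s_i)\|^2$. By \eqref{eq:taylor}, $\|\tilde x(t)-x_t\|_\Lt\le h_n\beps/2$ on $J_n$, and $\|\Delta\|_\Lt\le2\beps$. Put $z=y_{P_n^*}-\tilde x$ and $Z=\sup_{J_n}\|z\|$. Then
\[
|P_n^*-\Pi_n|_n\le2\beta_nZ+\Delta,\qquad Z\le\|z(t_n)\|+\tfrac{h_n}2|P_n^*-\Pi_n|_n .
\]
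Hence $Z\le1.1(\|z(t_n)\|+h_n\Delta)$ and
\begin{equation}\label{eq:star}
\big\||P_n^*-\Pi_n|_n\big\|_\Lt\le C(Le_n+\beps).
\end{equation}
The derivative of $\|z\|^2$ has degree at most $2K-1$, so Gauss quadrature integrates it exactly:
\[
\|z(t_{n+1})\|^2-\|z(t_n)\|^2=h_n\sum_i\lambda_i\langle z(s_i),(P_n^*-\Pi_n)(s_i)\rangle\le h_n\beta_+(t_{n+1})Z^2+h_nZ\Delta .
\]
It follows that $\|z(t_{n+1})\|^2\le(1+1.21h_n\beta_+(t_{n+1}))(\|z(t_n)\|+1.1h_n\Delta)^2$. Also $h_n\beta_+(t_{n+1})\le e^{0.1}\int_{J_n}\beta_+$. With $F_n=|P_n-P_n^*|_n$, we obtain
\begin{equation}\label{eq:rec}
e_{n+1}\le\exp\Big(\frac34\int_{J_n}\beta_+\Big)\big(e_n+3h_n\beps+h_n\|F_n\|_\Lt\big).
\end{equation}

\medskip\noindent\textbf{One sweep.}
Let $\xi$ and $\zeta$ be the root mean squares, with weights $\lambda_i$, of the score errors and the Hessian errors of a sweep. Set them to zero if the sweep is not made. Then $\|\xi\|_\Lt\le\eps_{sc}$ and $\|\zeta\|_\Lt\le\eps_{sc}^{(L)}$. With $y_i^*=y_{P_n^*}(s_i)$,
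\[
(P^+-P_n^*)(s_i)=\big[\hat v_i-v_{s_i}(y_i)\big]+\hat H_i\big(y_{P^+}(s_i)-y_i^*\big)+\big[v_{s_i}(y_i)-v_{s_i}(y_i^*)-\hat H_i(y_i-y_i^*)\big].
\]
Put $E=|P-P_n^*|_n$ and $E^+=|P^+-P_n^*|_n$. In the weighted norm, the middle term is at most $2h_n\beta_nE^+$ and the last is at most $3h_n\beta_nE$. By the Lipschitz bound in Proposition~\ref{prop:reg}, the last term is also at most $h_n\zeta E+C\sqrt L\,h_n^2E^2/\ell(t_n)$. For small $c_\theta$, therefore,
\begin{equation}\label{eq:newton}
E^+\le2\xi+\min\{\varrho_n,\ \zeta+\sqrt L\,E\}\,E .
\end{equation}

\medskip\noindent\textbf{Accuracy.}
Let $E_r$ be the error after $r$ sweeps of Step~2 in window $n$. Let $\xi_*$ be the largest $\xi$ in that step, so that $\|\xi_*\|_\Lt\le\sqrt\Lambda\,\eps_{sc}$. If the stopping test succeeds at sweep $r+1$, then $E_r\le\Lambda\beps+E_{r+1}$, and \eqref{eq:newton} yields $E_{r+1}\le4\xi_*+2\varrho_n\Lambda\beps$. If it never succeeds, then $E_{R_n}\le4\xi_*+e^{-5\Lambda}E_0$. Applying \eqref{eq:newton} to the closing sweep gives
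\begin{equation}\label{eq:Fn}
\|F_n\|_\Lt\le8\beps+e^{-5\Lambda}\|E_0\|_\Lt .
\end{equation}

We prove $\|F_n\|_\Lt\le9\beps$ by induction. In the first window $t\ge1$ and the initial guess is $0$. Thus \eqref{eq:taylor} and \eqref{eq:star} give $\|E_0\|_\Lt\le C(L\Lambda\beps+\sM)\le e^{5\Lambda}\beps$, and \eqref{eq:Fn} applies.

Now let $n\ge1$. Since $\int_0^\infty\beta_+=2+\log(1/m)$, the induction hypothesis and \eqref{eq:rec} give $e_{n-1},e_n\le C\Lambda\beps/m$. As $h_n\le2h_{n-1}$, an affine map of $J_{n-1}$ onto $[-1,1]$ sends $J_n$ into $[-5,5]$. There the $i$th Legendre polynomial is bounded by $10^i$. Expanding in this basis shows that $|P|_n\le K10^{K-1}|P|_{n-1}\le20^K|P|_{n-1}$ whenever $\deg P<K$. Hence
\[
E_0\le20^K\big(F_{n-1}+|P_{n-1}^*-\Pi_{n-1}|_{n-1}+|\Pi_{n-1}-\Pi_n|_{n-1}\big)+|\Pi_n-P_n^*|_n .
\]
By \eqref{eq:taylor} and \eqref{eq:star},
\begin{equation}\label{eq:warm}
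\|E_0\|_\Lt\le Ce^{3\theta\Lambda/8}\kappa\Lambda\beps\le e^{5\Lambda}\beps .
\end{equation}
This closes the induction, and \eqref{eq:rec} gives the first claim.

\medskip\noindent\textbf{Number of sweeps.}
Assume \eqref{eq:small}, and let $n\ge1$, $\delta=e^{-\theta\Lambda/4}$ and $r_0=\lceil15/\theta\rceil$. Then $\kappa^2\beps\le2\delta^4$, so \eqref{eq:warm} gives $\sqrt L\|E_0\|_\Lt\le\delta^2$. Consider the event that $\sqrt LE_0\le\delta$ and that the first $r_0+1$ sweeps all have $\zeta\le\delta$ and $\xi\le\Lambda\beps/20$. By Markov's inequality it fails with probability at most
\[
\delta^2+(r_0+1)(\delta^6+400/\Lambda^2)\le1/\Lambda .
\]
On this event, \eqref{eq:newton} shows inductively that $\sqrt LE_r\le\delta$ and $E_{r+1}\le\Lambda\beps/10+2\delta E_r$ during these sweeps. So $E_r\le\Lambda\beps/5+(2\delta)^r$. Since $(2\delta)^{r_0}\le e^{-3\Lambda}\le\beps$, Step~2 ends by sweep $r_0+1$. The expected number of sweeps is thus at most $r_0+2+R_n/\Lambda\le r_0+3$.
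\end{proof}

We now combine the passes. Let $u_i\beps$ be the $\wass$ error at the start of the pass from $t_*+2^i$. Running the forward process for time $t$ contracts $\wass$ by $e^{-t/2}$ and preserves $\gamma$. Hence $u_I\beps\le e^{-4\Lambda}\sM\le\beps$, and Proposition~\ref{prop:pass} gives
\[
u_{i-1}\le\exp(3/4-2^{i-2})\,(u_i+C2^i).
\]
The prefactor is below $1$ for $i\ge2$, and $\sum_i2^i\exp(-2^{i-2})<\infty$. So all $u_i$ are bounded by an absolute constant, which also verifies the hypothesis of the proposition at each pass. The last pass ends with error at most $Cm^{-3/4}(1+t_*)\beps\le C\beps/m$. Stopping at $t=e^{-8\Lambda}$ adds $\wass(p_t,p_0)\le\sqrt t\,\sM\le e^{-3\Lambda}$. Since $Ce^{-3\Lambda}/m\le\eps$, the error bound follows.

It remains to count queries. Every window except the last of a pass has $\int_{J_n}dt/h\ge1/2$. On $[1/L,t_*]$ we have $j=1$ and $\int dt/\ell=\log\kappa$. Elsewhere $dt/\ell=|dj|$. The total number of windows is therefore at most
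\[
I+1+C_\theta\sqrt\Lambda\Big(\sum_{i=0}^I2^{i/2}+\log\kappa+\sqrt\Lambda\Big)\le C_\theta(\Lambda+\sqrt\Lambda\log\kappa).
\]
The $I+1=\mathcal O(\log\Lambda)$ first windows use $\mathcal O(\Lambda/\log\Lambda)$ sweeps each. A sweep costs $K\le\Lambda$ queries, so Proposition~\ref{prop:pass} gives the bound on $\E N$.

For the worst-case bound, use $R_n+1\le C\Lambda/j(t_n)$. A pass then costs at most $C_\theta\Lambda^{5/2}(1+\int_a^b\ell^{-1}j^{-3/2}dt)$ queries. The integral is at most $4+\log\kappa$ for the last pass and at most $2$ for the others. \qed

\section{Proof of Proposition~\ref{prop:reg}}\label{app:reg}

Fix $K$ and the time $t_1>0$ at which the bound is wanted. Put $j=j(t_1)$, $t_0=t_1-\ell(t_1)/2$ and $\bar t=t-t_0$. For $t\in(t_0,t_1]$ we have $\bar t\le\min(t_0,1)$ and $\bar t\|H_t\|_\op\le e^{1-j}$. Let $q=2\lceil1+(\log d)/j\rceil$, so that $d^{1/q}\le e^{j/2}$.

\subsection{Norms and Identities}

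A \emph{split} divides the indices of a tensor into two nonempty groups, turning it into a matrix. For a tensor field $F$ at time $t$, define
\[
\tn F_\pp=\max_{\rm splits}\big\|\,\|F\|_{(q)}\big\|_{L^\pp(p_t)},
\]
where $\|\cdot\|_{(q)}$ is the Schatten $q$-norm of that matrix. The gradient $\nabla$ appends an index, and $\nabla^*F=-p_t^{-1}{\rm div}(p_tF)$ contracts the last index. Put $S_{r,t}F(y)=\E[F(X_r)\mid X_t=y]$. By Jensen's inequality, $S_{r,t}$ does not increase these norms. The next two lemmas are proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:prod}
Let $F*G$ be a contraction of one index of $F$ with one index of $G$, both tensors having order at least two. If $1/\pp\ge1/\pp'+1/\pp''$, then $\tn{F*G}_\pp\le\tn F_{\pp'}\tn G_{\pp''}$.
\end{lemma}

\begin{lemma}\label{lem:smooth}
Let $0<\tau=t-r\le\min(r,1)$ and $\pp\ge2$. Let $F$ and $\nabla F$ have polynomial growth.
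\begin{enumerate}
\item[(a)] If $F$ has order at least three and $\pp<\infty$, then $\tn{S_{r,t}\nabla^*F}_\pp\le C\sqrt{(\pp+q)/\tau}\,\tn F_\pp$. If $F$ is a matrix, then $\|S_{r,t}\nabla^*F\|_{L^2(p_t)}\le\sqrt{d/\tau}\,\tn F_2$.
\item[(b)] If $F$ has order at least two, then $\|\,\|S_{r,t}\nabla F\|_{(q)}\|_{L^\pp(p_t)}\le\sqrt{3/\tau}\,\tn F_\pp$ for every split in which the last index is not alone. Here $\pp=\infty$ is allowed.
\end{enumerate}
\end{lemma}

Let $D=2\partial_t-v\cdot\nabla$, so that $V^{(K)}(t)=2^{-K}(D^Kv)_t(x_t)$. Let
\[
\mathcal P=D+\nabla^*\nabla=2\partial_t-\Delta+(x-2v)\cdot\nabla .
\]
The backward SDE has drift $v-x/2$, and It\^o's formula along it gives
\begin{equation}\label{eq:duh}
F_t=S_{r,t}F_r+\frac12\int_r^tS_{s,t}(\mathcal PF)_s\,ds .
\end{equation}
All fields below have polynomial growth, uniformly on $[t_0,t_1]$. Indeed, $v$ is Lipschitz, and the higher derivatives of $U_t$ are multiples of cumulants of the strongly log-concave law of $X_0$ given $X_t$. Time derivatives reduce to these through the equation
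\[
2\partial_tU=\Delta U-x\cdot\nabla U+\|\nabla U\|^2 .
\]
So \eqref{eq:duh} applies, and all suprema below are finite.

Put $T_n=\nabla^nH$ for $n\ge0$, and $T_{-1}=v$. Differentiating the equation for $U$ gives $\mathcal PT_n=Q_n$. Here $Q_n$ is $-(n+2)T_n$ plus $2^{n+2}-2$ contractions $T_i*T_{n-i}$ with $0\le i\le n$.

With $H$ acting on the last index, we have
\[
\nabla D=(D-H)\nabla,\qquad D\nabla^*=\nabla^*(D+H).
\]
The first identity is the chain rule. The second is its adjoint, because $D$ is skew-adjoint for $p_t(x)\,dx\,dt$. Define $G_i^\pm=(D\pm H)^iI_d$. By the Leibniz rule,
\[
\Gamma_{n,k}^\pm:=\big[(D\pm H)^k-D^k\big]T_n=\sum_{i=1}^k\binom kiG_i^\pm D^{k-i}T_n,\qquad
G_i^\pm=\pm\sum_{l=0}^{i-1}\binom{i-1}lG_l^\pm D^{i-1-l}H .
\]
Applying the commutation rules to $DT_n=-\nabla^*T_{n+1}+Q_n$ and $T_n=\nabla T_{n-1}$ yields
\begin{align}
\mathcal PD^kT_n&=\nabla^*(\Gamma_{n+1,k}^--\Gamma_{n+1,k}^+)+D^kQ_n,\label{eq:i1}\\
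D^kT_n&=-\nabla^*(D^{k-1}T_{n+1}+\Gamma_{n+1,k-1}^+)+D^{k-1}Q_n\qquad(k\ge1),\label{eq:i2}\\
D^kT_n&=\nabla D^kT_{n-1}-\Gamma_{n,k}^-\qquad(n\ge1).\label{eq:i3}
\end{align}

\subsection{The Induction}

Let $\pp_k=2K/k$ for $1\le k\le K$, and $\pp_0=\infty$. Then $1/\pp_i+1/\pp_{k-i}=1/\pp_k$, so Lemma~\ref{lem:prod} applies to all the products above. For a field of order $n+2$, put
\[
[F]_k=\frac1{k!}\sup_{t_0<t\le t_1}\bar t^{\,k+1+n/2}\,\tn{F_t}_{\pp_k}.
\]
We will choose a small absolute constant $\eta$, then a large $A_1$, then a large $A_2$. Until then, $C$ does not depend on them. Define
\[
\rho=A_2\sqrt{q+\frac{2K}j},\qquad\rho_k=A_2\sqrt{q+\frac{2K}{\min(k,j)}},\qquad b_k=e^{1-j/2}\,\frac{\rho_1\cdots\rho_k}{(k+1)^2},\qquad b_{-1}=0 .
\]
We have $\rho\le\rho_k\le\rho\max(1,\sqrt{j/k})$ and $\prod_{i\le k}\max(1,j/i)\le e^j$. Hence $b_i\le e\rho^i/(i+1)^2$, and also $b_{k-i}\le b_k\rho^{-i}(k+1)^2/(k-i+1)^2$. It follows that
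\begin{equation}\label{eq:b}
\sum_{i=0}^kb_ib_{k-i}\le Cb_k,\qquad\sqrt{\pp_k+q}\;b_{k-1}\le\frac{4b_k}{A_2}\quad(k\ge1).
\end{equation}
Set $w_{n,k}=A_1^n2^{n(n-1)/2}(k+1)^{n/2}$. Then $w_{n+1,k}=A_12^n\sqrt{k+1}\,w_{n,k}$, and $w_{i,l}w_{n-i,k-l}\le w_{n,k}$. We claim that
\begin{equation}\label{eq:claim}
a_{n,k}:=[D^kT_n]_k\le w_{n,k}b_k\qquad(n\ge0,\ 0\le k\le K).
\end{equation}
We argue by induction on $k$ and, for fixed $k$, on $n$. The first case is $a_{0,0}\le e^{1-j}d^{1/q}\le b_0$.

Assume \eqref{eq:claim} for all earlier pairs. For $1\le i\le k$, let $g_i=\sup_t\bar t^{\,i}\tn{G_i^\pm}_{\pp_i}/i!$. The recursion for $G_i^\pm$ gives
\[
g_i\le b_{i-1}+\sum_{l=1}^{i-1}g_lb_{i-1-l}.
\]
Induction on $i$ and \eqref{eq:b} show that $g_i\le b_{i-1}+Cb_{i-2}\le2b_{i-1}$ for large $A_2$. Consequently,
\begin{equation}\label{eq:Gamma}
[\Gamma_{n',k'}^\pm]_{k'}\le Cw_{n',k'}b_{k'-1}\qquad\text{for all }n'\ge0,\ k'\le k .
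\end{equation}

Apply \eqref{eq:duh} to $D^kT_n$ with $r=t-\chi\bar t$, where $\chi=\eta4^{-n}/(k+1)$. For $s\in[r,t]$ we have $(\bar t/\bar s)^{k+2+n/2}\le C$. Multiply by $\bar t^{\,k+1+n/2}/k!$, write $\mathcal B=w_{n,k}b_k$, and use \eqref{eq:i1} in the integral.

\medskip\noindent\textbf{The divergence term.}
It vanishes if $k=0$. Otherwise Lemma~\ref{lem:smooth}(a), \eqref{eq:Gamma} and \eqref{eq:b} bound its contribution by
\[
C\sqrt{\chi(\pp_k+q)}\,w_{n+1,k}b_{k-1}\le C(A_1/A_2)\mathcal B .
\]

\noindent\textbf{The term $D^kQ_n$.}
By the Leibniz rule, each contraction contributes at most $C\chi\sum_{l=0}^ka_{i,l}a_{n-i,k-l}$. The induction hypothesis covers every summand except $a_{0,0}a_{n,k}\le e\,a_{n,k}$. Including the linear term, the total is at most
\[
C\chi2^n(\mathcal B+a_{n,k})\le C\eta(\mathcal B+a_{n,k}).
\]

\noindent\textbf{The initial term for $n\ge1$.}
The tensor $S_{r,t}D^kT_n$ is symmetric and has order at least three. It therefore suffices to consider splits in which the last index is not alone. By \eqref{eq:i3}, Lemma~\ref{lem:smooth}(b) and \eqref{eq:Gamma}, the contribution is at most
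\[
C\chi^{-1/2}w_{n-1,k}b_k+Cw_{n,k}b_{k-1}\le C\Big(\frac1{A_1\sqrt\eta}+\frac1{A_2}\Big)\mathcal B .
\]

\noindent\textbf{The initial term for $n=0$ and $k\ge1$.}
By \eqref{eq:i2} and Lemma~\ref{lem:smooth}(a), the contribution is at most
\[
\frac Ck\Big(\sqrt{(\pp_k+q)/\chi}\;A_1\sqrt k\,b_{k-1}+b_{k-1}\Big)\le\frac{CA_1}{A_2\sqrt\eta}\,\mathcal B .
\]

Taking the supremum over $t$, we arrive at
\[
a_{n,k}\le C\eta\,a_{n,k}+C\Big(\eta+\frac1{A_1\sqrt\eta}+\frac{A_1}{A_2\sqrt\eta}\Big)\mathcal B .
\]
Choosing $\eta$, $A_1$ and $A_2$ in this order proves \eqref{eq:claim}.

\subsection{The Velocity}

Let $c_k=\sup_t\bar t^{\,k+1/2}\|D^kv\|_{L^2(p_t)}/k!$. We have $\|X_t\|_\Lt\le\sM$ and, by \eqref{eq:GNZ},
\[
\E\|\nabla\log p_t(X_t)\|^2=-\E\Delta\log p_t(X_t)\le2d/\ell(t).
\]
This proves the bound on $V$ and shows that $c_0\le C\sM$.

For $k\ge1$, apply \eqref{eq:duh} to $D^kv$ with $\chi=\eta/(k+1)$. Use \eqref{eq:i1} and \eqref{eq:i2} with $n=-1$ and $Q_{-1}=-v$. The matrix case of Lemma~\ref{lem:smooth}(a), together with \eqref{eq:claim} and \eqref{eq:Gamma}, gives
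\[
c_k\le\tfrac12c_k+C\sqrt d\,b_{k-1}+Cc_{k-1}.
\]
As $b_{k-1}\le e\rho^{k-1}$, we get $c_K\le\sM(C\rho)^K$. At $t=t_1$ this is the claimed bound on $V^{(K)}$. Finally, $a_{1,0}\le A_1b_0\le C\sqrt{L\,\ell(t_1)}$ gives the Lipschitz bound on $H_{t_1}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The target is a Gaussian perturbed by random fields at many frequencies. At a true sample, all these fields take nearly the same value. We show that with few queries a sampler can only produce values close to a pattern of low rank, which rules this out.

Throughout, $d$ is large in terms of $A$. We use Dudley's entropy bound, Gaussian concentration and the Gaussian Poincar\'e inequality~\cite{Bog}. We also use two standard consequences of the log-Sobolev inequality~\cite{BGL}. Under a $\frac12$-strongly log-concave law, a centered $1$-Lipschitz function has $L^p$ norm at most $C\sqrt p$. If $\nu_0$ is Gaussian with covariance at most $I_d$ and $\nu\propto e^{-f}\nu_0$, then $\wass(\nu,\nu_0)\le\sup\|\nabla f\|$.

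\subsection{The Random Instance}

Set
\[
M=\lfloor10^{-3}\log d\rfloor,\qquad n=M^2,\qquad B=d^{0.45},\qquad W=d^{0.01}.
\]
For $1\le a,b\le n$, put $\omega_a=e^{M+a/M}$ and $\omega_{ab}=\omega_a+\omega_b$. Then $2e^M\le\omega_{ab}\le\Omega:=2d^{0.002}$. Let $F_{ab}$ be independent centered Gaussian fields on $\R^{2d}$ with covariances $B^2\exp(-\omega_{ab}\|w-w'\|^2/2)$. Define
\[
\phi(x)=\big(\cos(x_i/\sqrt d),\sin(x_i/\sqrt d)\big)_{i\le d},\qquad f_{ab}=F_{ab}\circ\phi,\qquad f=\sum_{a,b}f_{ab},\qquad p_0\propto e^{-f}\gamma .
\]
In this appendix, derivatives are measured as multilinear maps. We have $\|\phi\|=\sqrt d$ and $\|\nabla^k\phi\|\le d^{-k/2}$ for $k\ge1$. Let
\[
S=\sum_{a,b}\sum_{k=1}^3\sup_{\|w\|\le\sqrt d}\|\nabla^kF_{ab}(w)\| .
\]
Each summand is the supremum of a Gaussian process indexed by $w$ and $k$ unit vectors. Its standard deviations are at most $CB\Omega^{3/2}$, and its canonical metric is at most $CB\Omega^2$ times the Euclidean one. Dudley's bound gives
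\[
\E S\le Cn^2B\Omega^{3/2}\sqrt{d\log d}=o(BW\sqrt d).
\]
By concentration, $\E S^6\le d^6$. By concentration and the chain rule, the event
\[
\mathcal G=\Big\{\sum_{a,b}\sup_x\|\nabla^kf_{ab}(x)\|\le BWd^{(1-k)/2}\ \text{ for }k=1,2,3\Big\}
\]
has probability at least $1-e^{-d}$. On $\mathcal G$ we have $\|\nabla^2f\|\le\delta:=BW/\sqrt d=d^{-0.04}$ and $\|X_0\|_\Lt\le\sqrt d+BW$. So the target is admissible.

With $\alpha=e^{-t/2}$, $\sigma^2=1-e^{-t}$ and $Z\sim\gamma$, we have, up to an additive constant,
\begin{equation}\label{eq:U}
U_t(x)=\log\E_Z\,e^{-f(\alpha x+\sigma Z)} .
\end{equation}
Thus the derivatives of $U_t$ of orders one to three are bounded by $C(1+S)^3$. Also, the maps $(t,x)\mapsto(\nabla U_t(x),\nabla^2U_t(x))$ are equicontinuous over $\mathcal G$.

Put $u=d^{-A-1}/2$. Partition $[0,\infty)\times\R^d$ into countably many Borel cells, independent of the fields, on which each entry of these maps oscillates by at most $u$ whenever $\mathcal G$ holds. On each cell, estimate $(\nabla U,\nabla^2U)$ by its value at a fixed representative point, plus independent uniform noise on $[-u,u]$ in each entry. On $\mathcal G$, every realization of the noise defines an instance in $\mathcal I_{d,A}$. We may assume that the sampler queries only representatives, each at most once.

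The test function is
\[
\Phi(x)=\max_{a,b}|f_{ab}(x)+B^2| .
\]
On $\mathcal G$ it is $BW$-Lipschitz.

\subsection{The Test Function at a True Sample}

We show that, averaging over the fields and $X\sim p_0$,
\begin{equation}\label{eq:true}
\mathbb P\big(\Phi(X)>B\log d\big)=o(1).
\end{equation}
Let $\mathcal Z=\int e^{-f}\gamma$. For independent $Y,Y'\sim\gamma$,
\[
\frac{\E\mathcal Z^2}{(\E\mathcal Z)^2}=\E\exp\Big(B^2\sum_{a,b}e^{-\omega_{ab}\psi}\Big),\qquad\psi=\sum_{i=1}^d\Big(1-\cos\frac{Y_i-Y_i'}{\sqrt d}\Big).
\]
A coordinate satisfies $1\le|Y_i-Y_i'|\le2$ with probability above $0.3$, and then it contributes at least $1/(3d)$ to $\psi$. By Hoeffding's inequality, $\psi\ge1/12$ except with probability $e^{-cd}$. Since $B^2n^2=o(d)$, the ratio above is at most
\[
\exp\big(B^2n^2e^{-e^M/6}\big)+e^{B^2n^2-cd}=1+o(1).
\]
Hence $\E|\mathcal Z/\E\mathcal Z-1|=o(1)$.

Relative to the product of the law of the fields and $\gamma$, the joint law of the fields and $X$ has density $e^{-f(x)}/\mathcal Z$. It is therefore within $o(1)$ in total variation of the law with density $e^{-f(x)}/\E\mathcal Z$. Under the latter, each $f_{ab}(X)$ has law $\mathcal N(-B^2,B^2)$. A union bound proves \eqref{eq:true}.

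\subsection{Reduction to Linear Observations}

Fix a query $(t,x)$, and put
\[
\nu_0=\mathcal N(\alpha x,\sigma^2I_d),\qquad z(y)=\phi(y)-\phi(\alpha x),\qquad s=\int\|z\|\,d\nu_0\le1 .
\]
The field $e^{\omega_{ab}\|z\|^2/2}F_{ab}(\phi(\alpha x)+z)$ has covariance $B^2e^{\omega_{ab}\langle z,z'\rangle}$. Its homogeneous Taylor parts $F_{ab,k}(z)$ are thus independent, with covariances $B^2\omega_{ab}^k\langle z,z'\rangle^k/k!$. Define the polynomials
\[
O_{i,k}=\sum_{a,b}\omega_{ab}^i\,e^{-\omega_{ab}s^2/2}F_{ab,k}.
\]
With $\Delta(y)=(s^2-\|z(y)\|^2)/2$, we have
\begin{equation}\label{eq:series}
f(y)=\sum_{i,k\ge0}\frac{\Delta(y)^i}{i!}\,O_{i,k}(z(y)).
\end{equation}
The series converges absolutely in $L^2$, uniformly in $y$, because $z$ is bounded.

Let $r=\lceil100(3A+25)\rceil$. The \emph{observations} of the query are the coefficients of the $O_{i,k}$ with $1\le i+k\le r$. They are finitely many linear functionals of the fields.

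Stop the sampler after $N=\lfloor n/(2r)\rfloor$ queries, with output $0$ if it has not finished. In the \emph{simulated run}, let $\mathcal F_l$ be generated by the sampler's randomness, the noise of the first $l-1$ queries, and the observations of the first $l$ queries. The $l$th answer is the conditional expectation of $(\nabla U_t(x),\nabla^2U_t(x))$ given $\mathcal F_l$, plus the uniform noise.

Each simulated query depends on the fields only through earlier observations. By induction on $l$, the fields are Gaussian given $\mathcal F_l$, with the same conditional law as if the observed functionals had been fixed in advance.

\begin{proposition}\label{prop:sim}
The joint laws of the fields and the output in the simulated run and in the stopped real run differ by $o(1)$ in total variation.
\end{proposition}

\begin{proof}
Fix the query $(t,x)$ and a point $x'$ with $\|x'-x\|\le1$. For fields in $\mathcal G$, let $\nu_{x'}\propto e^{-f}\mathcal N(\alpha x',\sigma^2I_d)$. This law is $\frac12$-strongly log-concave, or a point mass if $t=0$, and $\wass(\nu_{x'},\nu_0)\le BW+1$. Since $z$ is $d^{-1/2}$-Lipschitz, every $1$-Lipschitz $g$ satisfies
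\[
\Big\|g(z)-\int g(z)\,d\nu_0\Big\|_{L^p(\nu_{x'})}\le C\sqrt p\,\delta .
\]
Apply this to the norm and to linear functions, noting that $\|\int z\,d\nu_0\|=(1-e^{-\sigma^2/(2d)})\sqrt d\le\delta$. For two independent draws from $\nu_{x'}$, we obtain
\[
\|\Delta\|_{L^p}\le Cp\delta,\qquad\|\langle z,z'\rangle\|_{L^p}\le Cp\delta .
\]

Now freeze $\nu_{x'}$, and integrate against it the $(i,k)$ term of \eqref{eq:series} for an independent copy $\tilde f$ of $f$. Put $p=2i+k$. By H\"older's inequality and $p^p\le(3e)^p\,i!^2k!$, the variance of this integral is at most
\[
\frac{n^2B^2\Omega^p}{i!^2\,k!}\,\E\big|\Delta^i\Delta'^i\langle z,z'\rangle^k\big|\le n^2B^2(C\delta\Omega)^p\le d^{1-0.03p}.
\]
The term $O_{0,0}$ is constant in $y$, so it cancels in $\int\tilde f\,d(\nu_x-\nu_{x'})$. Summing over $i+k>r$ shows that this linear functional is within $d^{1-r/100}$ in $L^2$ of the span of the observations. Under the conditional covariance given $\mathcal F_l$, its variance is therefore at most $d^{2-r/50}$. For measures coming from fields outside $\mathcal G$, the variance is at most $4n^2B^2\le d$.

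By \eqref{eq:U}, this functional is the derivative of $U_t(x')-U_t(x)$ with respect to $f$. The Gaussian Poincar\'e inequality, applied conditionally on $\mathcal F_l$, gives
\[
\E\,{\rm Var}\big(U_t(x')-U_t(x)\mid\mathcal F_l\big)\le d^{2-r/50}+de^{-d}.
\]
Take finite differences with step $\eta=d^{-A-9}$. Each entry of $\nabla U_t(x)$ or $\nabla^2U_t(x)$ is within $C\eta(1+S)^3$ of a combination of at most three such increments, with coefficients at most $\eta^{-2}$. Its $L^2$ distance from its conditional expectation is thus at most
\[
C\eta d^3+C\eta^{-2}d^{1-r/100}\le d^{-A-5}.
\]

Shifting a uniform variable on $[-u,u]$ by $e$ changes its law by at most $|e|/(2u)$ in total variation. Couple the two runs query by query, using the same fields. They disagree with probability at most $N\cdot2d^2\cdot d^{-A-5}/(2u)=o(1)$.
\end{proof}

\subsection{The Test Function at the Output}

Condition on the whole simulated run, and let $\mu_{ab}$ be the conditional mean of $f_{ab}(\hat X)$. By Gaussian regression, $\mu_{ab}$ is a linear combination of the covariances between the observations and $f_{ab}(y)$, evaluated at $y=\hat X$. The coefficients do not depend on $(a,b)$. Moreover,
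\[
{\rm Cov}\big(O_{i,k}(z),f_{ab}(y)\big)=B^2\,\omega_{ab}^{i+k}\,e^{-\omega_{ab}(s^2+\|z(y)\|^2)/2}\,\frac{\langle z,z(y)\rangle^k}{k!}.
\]
Since $1\le i+k\le r$, there are numbers $\tau_l$ and polynomials $q_l$ of degree less than $r$ such that
\[
\frac{\mu_{ab}}{\omega_a+\omega_b}=\sum_{l\le N}q_l(\omega_a+\omega_b)\,e^{-\tau_l(\omega_a+\omega_b)} .
\]
Every column of this matrix lies in the span of the vectors $(\omega_a^ie^{-\tau_l\omega_a})_a$ with $i<r$ and $l\le N$. Its rank is at most $rN<n$. Hence the matrix with entries $\Sigma_{ab}\mu_{ab}$ is singular, where
\[
\Sigma_{ab}=\frac{2\sqrt{\omega_a\omega_b}}{\omega_a+\omega_b}={\rm sech}\frac{a-b}{2M}=\int_\R M\,{\rm sech}(\pi M\xi)\,e^{{\rm i}(a-b)\xi}\,d\xi .
\]
Restrict the integral in the quadratic form of $\Sigma$ to $[-\pi,\pi]$ and use Parseval's identity. This gives $\Sigma\succcurlyeq e^{-\pi^2M}I_n$. Testing on a kernel vector of $(\Sigma_{ab}\mu_{ab})$, we get
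\[
B^2e^{-\pi^2M}\le\big\|\big(\Sigma_{ab}(\mu_{ab}+B^2)\big)_{ab}\big\|_\op\le n\max_{a,b}|\mu_{ab}+B^2| .
\]
Because $\pi^2<10$, it follows that $\max_{a,b}|\mu_{ab}+B^2|\ge B^2/W$. The conditional variance of each $f_{ab}(\hat X)$ is at most $B^2$. So $\Phi(\hat X)\ge B^2/(2W)$ with probability $1-o(1)$.

By Proposition~\ref{prop:sim}, the same holds in the stopped real run. Choose the constant in the theorem so that $c\log^2d/A\le N/4$. On $\mathcal G$, stopping then changes the output with probability at most $1/4$. Combining this with \eqref{eq:true}, we find fields in $\mathcal G$ and a realization of the noise for which
\[
\mathbb P\big(\Phi(\hat X)\ge B^2/(2W)\big)-\mathbb P_{X\sim p_0}\big(\Phi(X)>B\log d\big)\ge2/3 .
\]
As $\Phi$ is $BW$-Lipschitz, every coupling has $\|\hat X-X\|\ge B/(3W^2)=d^{0.43}/3$ with probability at least $2/3$. Both conclusions follow. \qed

\section{Proof of Auxiliary Lemmas}\label{app:aux}

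\subsection{Proof of Lemma~\ref{lem:prod}}

Let $c$ be the contracted index. Consider a split $(I_1J_1\mid I_2J_2)$ of $F*G$, where $I_1,I_2$ come from $F$ and $J_1,J_2$ come from $G$. Either $I_1$ and $J_2$ are both nonempty, or $I_2$ and $J_1$ are. After transposing, assume the former.

Split $F$ as $(I_1\mid I_2c)$ and $G$ as $(cJ_1\mid J_2)$. The matrix of $F*G$ is then $(F\otimes{\rm Id}_{J_1})({\rm Id}_{I_2}\otimes G)$, so its operator norm is at most $\|F\|_\op\|G\|_\op$. Its Frobenius norm is at most $\|F\|_F\|G\|_F$ by Cauchy--Schwarz. Both bounds hold for complex entries. Bilinear complex interpolation of Schatten classes gives $\|F*G\|_{(q)}\le\|F\|_{(q)}\|G\|_{(q)}$, and H\"older's inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

Write $X_t=e^{-\tau/2}X_r+\sqrt{1-e^{-\tau}}\,Z$, with $Z\sim\gamma$ independent of $X_r$.

(a) Let $F_c$ be the slices of $F$ along its last index. Integration by parts against the transition density gives
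\[
S_{r,t}\nabla^*F(X_t)=(e^\tau-1)^{-1/2}\,\E\Big[\sum_cZ_cF_c(X_r)\,\Big|\,X_t\Big].
\]
The matrix case follows from Jensen's inequality and $\|F\|_F\le\sqrt d\,\|F\|_{(q)}$.

For higher order, fix a split of the slices. The noncommutative Khintchine inequality of Lust-Piquard and Pisier (see~\cite{Buch}) states that
\[
\Big(\E_Z\Big\|\sum_cZ_cF_c\Big\|_{(q)}^q\Big)^{1/q}\le C\sqrt q\,\varsigma,\qquad
\varsigma=\max\Big\{\Big\|\Big(\sum_cF_cF_c^\top\Big)^{1/2}\Big\|_{(q)},\Big\|\Big(\sum_cF_c^\top F_c\Big)^{1/2}\Big\|_{(q)}\Big\}.
\]
The norm on the left is $\varsigma$-Lipschitz in $Z$, so by concentration its $L^\pp$ norm is at most $C\sqrt{\pp+q}\,\varsigma$. The two terms in $\varsigma$ are Schatten norms of splits of $F$. Jensen's inequality and integration over $X_r$ prove the claim.

(b) Let $e^{-\Psi}$ be the density of $X_r$ given $X_t=y$, and take expectations under it. By \eqref{eq:GNZ},
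\[
\nabla^2\Psi=-\nabla^2\log p_r+(e^\tau-1)^{-1}I_d\preccurlyeq(3/\tau)I_d .
\]
Integration by parts gives $M_c:=\E\,\partial_cF=\E[F\,\partial_c\Psi]$ and $\E[\nabla\Psi\nabla\Psi^\top]=\E\nabla^2\Psi$. Hence $\sum_c(\E[g\,\partial_c\Psi])^2\le(3/\tau)\E g^2$ for every scalar function $g$.

Fix a split of $F$, and apply this to the coordinates of $Fu$ and $F^\top u$ for fixed vectors $u$. We get
\[
\sum_cM_c^\top M_c\preccurlyeq\frac3\tau\E[F^\top F],\qquad\sum_cM_cM_c^\top\preccurlyeq\frac3\tau\E[FF^\top].
\]
Take Schatten $q/2$-norms. Whichever group receives the index $c$,
\[
\|S_{r,t}\nabla F\|_{(q)}^2\le\frac3\tau\,S_{r,t}\big(\|F\|_{(q)}^2\big).
\]
Jensen's inequality in $L^{\pp/2}$ finishes the proof. \qed

\end{document}
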